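# How many regeneration blocks can be cut from a Markov chain with unknown kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regenerative resampling cuts a Markov trajectory into blocks and treats them as i.i.d. We ask how many such blocks can be obtained from $n$ transitions when the kernel is unknown. We consider chains on $[0,1]^d$ whose transition density lies between $1/2$ and $2$ and belongs to a Hölder ball of order $s$. A cutting rule is judged by the total variation distance from the law of the cut trajectory, initial and final pieces included, to the nearest regenerative law. We determine the minimax distance over all randomized rules, up to constants, for every number $m$ of blocks between $\log n$ and $n$. It tends to $0$ if $m/n^\gamma\to0$ and to $1$ if $m/n^\gamma\to\infty$, where
$$\gamma=\frac{2s}{2s+d}\quad(s\le1),\qquad \gamma=1-\frac{d(d+1)}{(d+2)(s+d)}\quad(s>1).$$
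The same rates hold if the blocks need only be exchangeable. An optimal rule uses a shrinking small set, and estimates nothing when $s\le1$. Rules whose cutting probabilities are uniformly of order at most $m/n$, such as thinned Nummelin splitting on a fixed small set, stop at the smaller exponent $s/(s+d)$.

*Keywords: Markov chain, Nummelin splitting, regenerative bootstrap, exchangeability, minimax rate.*

## 1 Introduction

### 1.1 Regeneration times drawn from the data

The visits of a Markov chain to a recurrent atom divide its path into i.i.d. cycles. Without an atom, a one-step minorization still provides such cycles (Nummelin (1978), Athreya & Ney (1978)), but the formula that locates them involves the transition density. The *approximate regenerative block-bootstrap* (ARBB) of Bertail & Clémençon (2006) inserts an estimate in this formula and resamples the resulting pseudo-blocks. These pseudo-blocks have since been used for empirical likelihood (Harari-Kermadec (2011)), for uniform bootstrap limit theorems (Ciołek (2016)), and for a multiplier bootstrap of suprema (Choi & Ciołek (2025)).

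These works establish the validity of particular procedures. They leave three points open about the blocks themselves.

- The Mallows distance bounded by Bertail & Clémençon gives weight $2^{-k}$ to time $k$, so it says little about the joint law of many blocks. If $\alpha_n$ is the mean squared uniform error of the density estimate, a union bound in their coupling certifies only $o(\alpha_n^{-1/2})$ blocks.
- The minorization is fixed in advance, or tuned to produce as many pseudo-blocks as possible. A chain has many regenerative structures, and some may be easier to learn than others.
- To our knowledge, no lower bound is available, for this construction or for any other way of cutting the path.

### 1.2 On the number of blocks that can be recovered

We ask for the largest $m$ such that some rule, which sees the whole trajectory but not the kernel, cuts out $m$ consecutive blocks that cannot be told from true regeneration cycles. For Hölder transition densities on $[0,1]^d$ with values between $1/2$ and $2$, the threshold is $n^\gamma$, with $\gamma$ as in the abstract. More precisely, for $\log n\le m\le n$, the minimax total variation error has the order
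$$\min\Big\{1,\ (m/n^\gamma)^{\frac12+\frac{\min(s,1)}d}\Big\}.$$
The lower bound holds in every open subset of the model. Above the threshold, any given sequence of rules fails for a generic fixed kernel.

The optimal rule cuts only near one state $x_*$, and takes a restriction of the unknown transition law from $x_*$ as its regeneration measure. That measure never has to be estimated. Only the variation of the kernel near $x_*$ matters, and estimating this variation improves the rate exactly when $s>1$.

The main work is the lower bound. The cuts need not be stopping times or come from a minorization, and they may depend on the entire path. We use the following observation: if the blocks are nearly exchangeable under every kernel, then reordering them can hardly change the posterior law of the kernel. We show that it does change, because $m$ transitions selected among $n$ cannot be too concentrated.

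Several ingredients have antecedents. Treating returns to a neighbourhood as regenerations goes back to Crane & Iglehart (1975) and Gunther & Wolff (1980); see also the matched blocks of Carlstein et al. (1998). Retrospective splitting, and minorization through a distinguished point, appear for known kernels in Mykland, Tierney & Yu (1995). Total variation distances to exchangeability are bounded for conditional independence tests by Berrett et al. (2020), Kim et al. (2022) and Chen, Hore & Barber (2026). Kim et al. also prove a lower bound for their binning scheme. Judging an output against an observer who knows the true law is the criterion of sample amplification (Axelrod et al. (2024)). The block exchanges in our proof are classical for discrete chains (Diaconis & Freedman (1980), Kandel et al. (1996)).

### 1.3 Outline

Section 2 defines cutting rules and their errors. Section 3 describes the optimal rule, and section 4 states the lower bounds. Section 5 draws consequences for the ARBB and for shuffling tests. The proofs are in section 6.

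## 2 Theoretical background

### 2.1 Notation and definitions

Let $E=[0,1]^d$. We write $|\cdot|$ for the maximum norm, $\mathrm{Leb}$ for Lebesgue measure, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

Fix $s>0$ and put $k=\lceil s\rceil-1$. The norm $\|g\|_s$ is the largest uniform norm of the derivatives of $g$ of order at most $k$, plus the largest $(s-k)$-Hölder seminorm of those of order $k$. Fix $L>1$, and let $\mathcal P$ be the set of transition densities on $E$ such that
$$1/2<p<2\ \text{ on }E^2,\qquad \|p\|_s<L.$$
It carries the topology of $\|\cdot\|_s$.

The chain $X=(X_i)_{i\ge0}$ has transition density $p\in\mathcal P$ and an arbitrary fixed initial law $\nu$. We observe $X_0,\dots,X_n$ and write $Z_i=(X_i,X_{i+1})$. Let $\mu$ be the stationary density and $f(x,y)=\mu(x)p(x,y)$. Since $\mu(y)=\int\mu(x)p(x,y)\,dx$, we have $1/4\le f\le4$ and $\|f\|_s\le C$. Constants $c,C>0$ may change from line to line and never depend on $n$, $m$, $p$ or $\nu$.

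Set $b_n=n^{-1/(2s+2d)}$ and
$$\eta=\eta(n,m)=\begin{cases}\sqrt m\,(m/n)^{s/d},&s\le1,\\ \sqrt m\,(m/n)^{1/d}\,b_n^{s-1},&s>1.\end{cases}$$
In both cases $\eta=(m/n^\gamma)^{1/2+\min(s,1)/d}$.

### 2.2 Splitting a chain with known kernel

Suppose that $q:E^2\to[0,1]$ satisfies
$$p(x,y)q(x,y)=\beta(x)\phi(y),\tag{1}$$
where $\phi$ is a probability density and $\int\beta>0$. Given $X$, draw independent marks $Y_i\sim\mathrm{Ber}(q(Z_i))$, $i\ge0$. By (1), conditionally on $Y_i=1$, on $X_0,\dots,X_i$ and on the earlier marks, the marked chain restarts from $X_{i+1}\sim\phi$. There are infinitely many times $i$ with $Y_i=1$. They divide $X$ into independent pieces, identically distributed after the first. We call $Y$ an *exact splitting*.

### 2.3 Cutting rules and their defects

An *$m$-cutting rule* $T$ draws integers $0\le T_0<\dots<T_m\le n$ from a conditional law $\pi(\cdot\mid X_0,\dots,X_n)$ that does not depend on $p$. It produces the pieces
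$$\mathcal B_0=(X_0,\dots,X_{T_0}),\qquad \mathcal B_j=(X_{T_{j-1}+1},\dots,X_{T_j})\ \ (1\le j\le m),\qquad \mathcal B_\infty=(X_i)_{i>T_m}.$$
Write $\omega=(X_0,\dots,X_n;T_0,\dots,T_m)$. A permutation $\sigma\in\mathfrak S_m$ acts on $\omega$ by reordering $\mathcal B_1,\dots,\mathcal B_m$ and moving the cuts accordingly.

**Definition 2.1** *The regeneration defect and the exchangeability defect of $T$ at $p$ are*
$$\Delta(T,p)=\inf_{Q_0,Q,Q_\infty}\mathrm{TV}\big(\mathcal L_p(\mathcal B_0,\mathcal B_1,\dots,\mathcal B_m,\mathcal B_\infty),\ Q_0\otimes Q^{\otimes m}\otimes Q_\infty\big),$$
$$\Delta^{\rm ex}(T,p)=\inf\big\{\mathrm{TV}(\mathcal L_p(\omega),R):\ R\text{ is a law invariant under }\mathfrak S_m\big\}.$$

The comparison laws may depend on $p$, $n$ and the rule. We have
$$\Delta^{\rm ex}(T,p)\le\Delta(T,p).\tag{2}$$
Indeed, concatenate the pieces and truncate at time $n$. If $T_m>n$, return instead a fixed constant path cut at $0,1,\dots,m$. This map commutes with $\mathfrak S_m$, so it sends each product law above to an invariant law.

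**Remark 2.1** As in the usual definition of regeneration, the initial piece and the future are part of the requirement. Our lower bounds do not concern the marginal law of $\mathcal B_1,\dots,\mathcal B_m$ when the remaining data are used by the rule and then hidden.

## 3 Splitting on a shrinking set

### 3.1 The algorithm

Let $x_*$ be the centre of $E$ and $V=[1/4,3/4]^d$. Let $K$ be a $C^1$ kernel on $\mathbb R^{2d}$, supported in $[-1,1]^{2d}$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Define
$$\widehat f(z)=\frac1{nb_n^{2d}}\sum_{j=0}^{n-1}K\Big(\frac{z-Z_j}{b_n}\Big),$$
and let $\widetilde f$ be its truncation to $[1/4,4]$. For a sufficiently large constant $C_1$, the rule has four steps.

1. Set $\rho_1=(C_1m/n)^{1/d}$ and $S=\{x:|x-x_*|\le\rho_1\}$.
2. If $s\le1$, set $\widehat r=1$. If $s>1$, let $\widehat r(x,y)$ be the truncation to $[1/16,16]$ of
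$$1+\frac{\widehat f(x_*,y)-\widehat f(x,y)}{\widetilde f(x,y)}.$$
3. Given the data, draw independent marks $\widehat Y_i\sim\mathrm{Ber}(\widehat q(Z_i))$ for $0\le i<n$, where $\widehat q=\frac1{32}1_{S\times V}\,\widehat r$.
4. Cut at the first $m+1$ times with $\widehat Y_i=1$. If there are fewer, set $T_j=j$ for all $j$.

The same observations serve for estimation and for cutting.

### 3.2 Accuracy in total variation

**Theorem 3.1** *There are $C$ and $n_0$ such that the following holds for $n\ge n_0$, $\log n\le m\le n^\gamma$ and every $p\in\mathcal P$. The chain has an exact splitting $Y$ with*
$$\mathrm{TV}\big(\mathcal L_p(X,\widehat Y_0,\dots,\widehat Y_{n-1}),\ \mathcal L_p(X,Y_0,\dots,Y_{n-1})\big)\le C\eta.$$
*Moreover, the rule above satisfies $\Delta(T,p)\le C\eta$.*

**Remark 3.1** The first bound covers all the marks. Any statistic or bootstrap distribution computed from all the pseudo-blocks can therefore be coupled with its version on true regeneration blocks, with failure probability at most $C\eta$. The exact splitting depends on $n$ and $m$.

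## 4 Lower bounds for general cutting rules

### 4.1 Main result

**Theorem 4.1** *Let $U$ be a nonempty open subset of $\mathcal P$.*

*(i) There are $c>0$ and $n_0$ such that, for $n\ge n_0$, $\log n\le m\le n$ and every $m$-cutting rule $T$,*
$$\sup_{p\in U}\Delta^{\rm ex}(T,p)\ge c\min(1,\eta).$$

*(ii) If $m=m_n\le n$ and $m_n/n^\gamma\to\infty$, then $\inf_T\sup_{p\in U}\Delta^{\rm ex}(T,p)\to1$.*

**Corollary 4.2** *(i) For large $n$, uniformly in $\log n\le m\le n$,*
$$\inf_T\sup_{p\in\mathcal P}\Delta(T,p)\ \asymp\ \inf_T\sup_{p\in\mathcal P}\Delta^{\rm ex}(T,p)\ \asymp\ \min(1,\eta).$$

*(ii) Let $T^{(n)}$ be $m_n$-cutting rules with $m_n/n^\gamma\to\infty$. Then $\limsup_n\Delta^{\rm ex}(T^{(n)},p)=1$ for every $p$ in a dense $G_\delta$ subset of $\mathcal P$.*

### 4.2 The cost of keeping the small set fixed

Call a rule *$\Lambda$-flat* if it applies step 4 to marks that are independent given the data, with success probabilities at most $\Lambda m/n$. These probabilities may be arbitrary functions of the data. Put
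$$\gamma_0=\frac s{s+d},\qquad \eta_0=\sqrt m\,b_n^s=(m/n^{\gamma_0})^{1/2}.$$

**Theorem 4.3** *For each fixed $\Lambda$, Theorem 4.1 holds for $\Lambda$-flat rules with $(\eta_0,\gamma_0)$ in place of $(\eta,\gamma)$. Conversely, if $\Lambda$ is a sufficiently large constant, then for large $n$ and $\log n\le m\le n$ some $\Lambda$-flat rule satisfies $\sup_{p\in\mathcal P}\Delta(T,p)\le C\eta_0$.*

Since $\gamma_0<\gamma$ for all $s$ and $d$, flat rules lose a power of $n$, whatever estimator they use.

## 5 Illustrative examples

### 5.1 Example 1: the pseudo-blocks of the ARBB

The ARBB starts from a fixed minorization $p(x,y)\ge\delta1_S(x)\phi(y)$ and an estimate $p_n$. It cuts at time $i$ with probability
$$\delta\,1_S(X_i)\,\phi(X_{i+1})/p_n(Z_i).$$
When $\phi$ is bounded away from zero on $S$ and $p_n$ is bounded above, the number of cuts has order $n$. Apply Corollary 4.2(ii) to the first $m_n$ blocks, where $n^\gamma\ll m_n\ll n$. For a generic $p\in\mathcal P$, the cut trajectory is, along a subsequence, asymptotically singular to every regenerative law. This is compatible with the validity of the ARBB for sample means and other specific statistics.

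One may thin the cuts by taking $\delta$ of order $m/n$. If $\phi$ is bounded and $p_n$ is bounded away from zero, the resulting rule is flat, and Theorem 4.3 applies. Table 1 compares the exponents. Its first row uses $\alpha_n=n^{-s/(s+d)}$ and ignores logarithms.

| | $s=1/2$ | $s=1$ | $s=2$ |
|---|---|---|---|
| Union bound in the ARBB coupling | $1/6$ | $1/4$ | $1/3$ |
| Best flat rule | $1/3$ | $1/2$ | $2/3$ |
| Best rule | $1/2$ | $2/3$ | $7/9$ |

Table 1: Exponent of $n$ in the number of blocks, for $d=1$.

### 5.2 Example 2: tests that shuffle the blocks

To test the Markov model with a statistic $F(\omega)$, one may take as p-value the fraction of $\sigma\in\mathfrak S_m$ with $F(\sigma\omega)\ge F(\omega)$. This p-value is valid under invariant laws. With the rule of section 3 and $\log n\le m\le n^\gamma$, the test of nominal level $\alpha$ thus has level at most $\alpha+C\eta$ on $\mathcal P$, for every $F$.

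Conversely, fix any rule and any $p$. Let $P=\mathcal L_p(\omega)$, and let $\overline P$ be its average over $\mathfrak S_m$. Choose a set $O$ with $P(O)-\overline P(O)\ge\Delta^{\rm ex}(T,p)$, and take $F=1_O$. By Markov's inequality, the test accepts with probability at most
$$P(O^c)+\overline P(O)/\alpha\le\big(1-\Delta^{\rm ex}(T,p)\big)/\alpha.$$
Hence, when $m/n^\gamma\to\infty$, the worst level over $F$ and $p\in\mathcal P$ tends to one for every sequence of rules.

## 6 Proofs

### 6.1 Proof of Theorem 3.1 and of the upper bound in Theorem 4.3

The estimator is evaluated at the data points, so we need a conditional risk bound.

**Lemma 6.1** *For $0\le i<n$, $z\in E^2$ and every bounded measurable $h$,*
$$E\Big[\Big(\frac1n\sum_{j<n}h(Z_j)-\int hf\Big)^2\ \Big|\ Z_i=z\Big]\le C\Big(\frac{\|h\|_2^2}n+\frac{\|h\|_\infty^2}{n^2}\Big).$$

**Proof.** Put $\overline h=h-\int hf$. For $j\ge1$ the density of $Z_j$ is at most $4$, so $E\overline h(Z_j)^2\le C\|h\|_2^2$. Since $1/2<p<2$, the $k$-step density differs from $\mu$ by at most $C2^{-k}$, uniformly. Thus, for $l\ge j+2$,
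$$\big|E[\overline h(Z_l)\mid X_0,\dots,X_{j+1}]\big|\le C2^{-(l-j)}\|h\|_2.$$
Treat adjacent terms by the Cauchy–Schwarz inequality and the term $j=0$ separately. For every initial law and every $k\le n$, this gives
$$E\Big(\sum_{j<k}\overline h(Z_j)\Big)^2\le C\big(n\|h\|_2^2+\|h\|_\infty^2\big).\tag{3}$$

Given $Z_i=(x,y)$, the future is a chain started at $y$. The conditional law of $(X_0,\dots,X_{i-1})$ has a density proportional to $p(X_{i-1},x)$ with respect to its unconditional law, and this density is at most $4$. Apply (3) to the terms $j\le i-2$ and to the terms $j\ge i+1$. Each of the remaining terms, at most two, is bounded by $2\|h\|_\infty$. ■

Write $b=b_n$, so that $(nb^{2d})^{-1}=b^{2s}$, and let $h_z=b^{-2d}K((z-\cdot)/b)$. On $V^2$, the smoothing error $z\mapsto\int h_zf-f(z)$ is $O(b^s)$ by Taylor's formula. When $s>1$, its gradient is $O(b^{s-1})$. Lemma 6.1 applied to $h_z$ yields
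$$E\big[(\widehat f-f)^2(z)\mid Z_i=z\big]\le Cb^{2s},\qquad z\in V^2.\tag{4}$$

For large $n$ we have $S\subset V$. For $z=(x,y)\in S\times V$, put $D(z)=f(x_*,y)-f(x,y)$, and define $\widehat D$ in the same way from $\widehat f$. Then $|D|\le C\rho_1^{\min(s,1)}$. The function $h_{(x_*,y)}-h_z$ is bounded by $Cb^{-2d}\rho_1/b$, and its support has volume at most $Cb^{2d}$. For $s>1$, Lemma 6.1 and the gradient bound therefore give
$$E\big[(\widehat D-D)^2(z)\mid Z_i=z\big]\le C\rho_1^2b^{2s-2}.\tag{5}$$

Let $r(x,y)=f(x_*,y)/f(x,y)\in[1/16,16]$ and $q=\frac1{32}1_{S\times V}\,r$. Then
$$p(x,y)q(x,y)=\frac{1_S(x)}{32\mu(x)}\cdot1_V(y)f(x_*,y),$$
so $q$ defines an exact splitting $Y$. On $S\times V$ we have $2^{-9}\le q\le1/2$.

If $s\le1$, then $|\widehat r-r|\le C\rho_1^s$ on $S\times V$. If $s>1$, then
$$|\widehat r-r|\le4|\widehat D-D|+16|D|\,|\widehat f-f|.$$
By (4) and (5), in both cases $E[(\widehat r-r)^2(z)\mid Z_i=z]\le C\eta^2/m$ on $S\times V$.

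The Kullback divergence of $\mathrm{Ber}(\widehat q)$ from $\mathrm{Ber}(q)$ is at most $(\widehat q-q)^2/(q(1-q))$. Both sequences of marks have independent terms given $X$. By Pinsker's inequality, the squared distance in the theorem is at most
$$C\sum_{i<n}E\big[1_{S\times V}(Z_i)(\widehat r-r)^2(Z_i)\big]\le C(1+n\rho_1^d)\frac{\eta^2}m\le C\eta^2.$$

It remains to count the marks. For $i\ge1$,
$$P(Y_i=1\mid X_0,\dots,X_{i-1},Y_0,\dots,Y_{i-2})\ge c\rho_1^d.$$
The number of marks at odd times before $n$ thus dominates a binomial variable of mean at least $cC_1m$, with $c$ independent of $C_1$. For large $C_1$, it is at most $m$ with probability at most $e^{-2m}\le n^{-2}\le\eta$. Outside this event, a successful coupling of the marks identifies the pieces cut by $T$ with those cut by $Y$. Hence $\Delta(T,p)\le C\eta$.

For Theorem 4.3 we may assume $m\le n^{\gamma_0}$. Take
$$q=\frac{\Lambda m}{4n}\,\frac{1_{V^2}}f,\qquad \widehat q=\frac{\Lambda m}{4n}\,\frac{1_{V^2}}{\widetilde f}.$$
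The function $q$ satisfies (1), and $\widehat q$ defines a $\Lambda$-flat rule. By (4), the total Kullback divergence is at most $Cmb^{2s}=C\eta_0^2$. The marks are counted as above, with $\Lambda$ in the role of $C_1$. ■

### 6.2 Proof of Theorem 4.1 and of the lower bounds in Theorem 4.3

Constants may now depend on $U$ and $\Lambda$. All $o(1)$ terms are uniform in $m$ and in the rule.

Erasing the last cuts of a rule cannot increase $\Delta^{\rm ex}$. In Theorem 4.1 we may therefore assume $\eta\le\log n$: otherwise, replace $m$ by the largest $m'$ with $\eta(n,m')\le\log n$, for which $\eta(n,m')\sim\log n$.

Put $\rho=(m/n)^{1/d}$. Let $\kappa\in(0,1/8)$ be a constant, to be fixed in Lemma 6.2. We treat three cases together, with the following scale $b$ and threshold $\lambda$.

| Case | $b$ | $\lambda$ |
|---|---|---|
| (a) arbitrary rule, $s>1$ | $b_n$ | $\kappa\rho/b$ |
| (b) arbitrary rule, $s\le1$ | $\rho$ | $\kappa$ |
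| (c) $\Lambda$-flat rule | $b_n$ | $\kappa$ |

The number $\zeta=\kappa^{-1}\lambda b^s\sqrt m$ equals $\eta$ in cases (a) and (b), and $\eta_0$ in case (c). The restriction $\eta\le\log n$ gives
$$\lambda\le b^{1/3}\log n\ \text{ in case (a)},\qquad nb^{2s+d}\le\log^2n\ \text{ in case (b)}.\tag{6}$$
In all cases, $b\le b_n$ and $nb^d\ge\log n$ for large $n$.

#### 6.2.1 A prior on the kernel

Choose a smooth $\psi_0:\mathbb R^d\to[0,1]$, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. Put $\psi_j(v)=v_j\psi_0(v)$ for $1\le j\le d$. Let $k(x)\in\mathbb Z^d$ be obtained by rounding the coordinates of $x/b$, and let $\mathcal K=k(E)$. Its cardinality $M$ has order $b^{-d}$. Define the vector
$$u(x)=\big(\psi_j(x/b-k)\big)_{k\in\mathcal K,\ 0\le j\le d}.$$

For all $x,x'\in E$,
$$\max_j\big|u_{k(x'),j}(x)-u_{k(x'),j}(x')\big|\ge\min\big(1/2,\ |x-x'|/b\big).\tag{7}$$
To check this, put $v=x/b-k(x')$ and $v'=x'/b-k(x')$, so that $|v'|\le1/2$. If $|v|\le2$, the indices $j\ge1$ give $|v-v'|$. If $\psi_0(v)\le1/2$, take $j=0$. In the remaining case, $|\psi_j(v)|>1$ for some $j\ge1$.

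Fix $p_0\in U$. Let $a=c_0b^s$ and $\Psi(x,y)=a\,u(x)\otimes u(y)$. For a matrix $\theta$ with entries in $[-1,1]$, set
$$p_\theta(x,y)=\frac{p_0(x,y)\,e^{\langle\theta,\Psi(x,y)\rangle}}{\int_Ep_0(x,y')\,e^{\langle\theta,\Psi(x,y')\rangle}\,dy'}.$$
The supports of the entries of $\Psi$ have bounded overlap. The derivatives of order $j$ of $\langle\theta,\Psi\rangle$ are therefore $O(ab^{-j})$, which gives $\|\langle\theta,\Psi\rangle\|_s\le Cc_0$. The Hölder space is a Banach algebra, on which integration in $y$ is bounded. Hence $\|p_\theta-p_0\|_s\le Cc_0$ for small $c_0$. We take $c_0$ small enough that every $p_\theta$ lies in $U$.

Draw the entries of $\theta$ independently with density $w(t)\propto(1-t^2)^{8d}$ on $(-1,1)$. From now on, $P$ is the joint law of $\theta$ and of the cut trajectory $\omega$ generated under $p_\theta$.

The entries indexed by $((k,j),(l,j'))$, $0\le j,j'\le d$, form the *cell* $(k,l)$. In cases (a) and (c), let $W_{kl}$ be the largest value of $(1-|\theta_\iota|)^{-1}$ over the entries $\iota$ of this cell. In case (b), put $W_{kl}=1$. Write $W(x,y)=W_{k(x)k(y)}$.

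The $W_{kl}$ are i.i.d., with $P(W_{kl}>t)\le Ct^{-8d-1}$. With probability $1-o(1)$,
$$\max_{k,l}W_{kl}\le b^{-1/4},\qquad \max_k\sum_lW_{kl}^d\le CM,\qquad \max_l\sum_kW_{kl}^d\le CM.\tag{8}$$
The first inequality follows from a union bound. For the others, $W_{kl}^d$ has a bounded fourth moment, so each row or column fails with probability $O(M^{-2})$.

#### 6.2.2 The cuts cannot be concentrated

For $z=(x,y)$ and $z'=(x',y')$, put
$$\mathrm{sep}(z,z')=\min\big(\tfrac12,|x-x'|/b\big)\,\min\big(\tfrac12,|y-y'|/b\big).$$
Call the ordered pair $(z,z')$ *close* if $\mathrm{sep}(z,z')\le\lambda W(z')$.

The *junctions* of $\omega$ are $J_j=Z_{T_j}$, $1\le j\le m-1$. Thus $J_j$ consists of the last state of $\mathcal B_j$ and the first state of $\mathcal B_{j+1}$. Let $F_0(\theta,\omega)$ be the proportion of close pairs $(J_j,J_l)$ among the ordered pairs with $|j-l|\ge2$.

We shall use the following bound, valid under any $p\in\mathcal P$ for Borel sets $\mathcal N\subset E^2$ and $t>0$:
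$$P_p\big(\#\{1\le i\le k:Z_i\in\mathcal N\}\ge t\big)\le2\big(8ek\,\mathrm{Leb}(\mathcal N)/t\big)^{t/2}.\tag{9}$$
Indeed, $P_p(Z_i\in\mathcal N\mid X_0,\dots,X_{i-1})\le4\,\mathrm{Leb}(\mathcal N)$, and Chernoff's bound applies separately to even and odd $i$.

**Lemma 6.2** *If $\kappa$ is small enough, then $P(F_0>1/4)=o(1)$.*

**Proof.** Fix $\theta$ satisfying (8), and put
$$\mathcal N(z)=\{z':\mathrm{sep}(z,z')\le2\lambda W(z')\}.$$
Choose a $\lambda b$-net of $E^2$ with $O(\kappa^{-2d}n^2)$ points. The function $\mathrm{sep}$ is $b^{-1}$-Lipschitz in $z$. So, for each $z$, there is a point $z_0$ of the net such that $\mathcal N(z_0)$ contains every $z'$ with $(z,z')$ close.

If no set $\mathcal N(z_0)$ contains more than $m/8$ junctions, then $F_0\le1/4$ for large $n$. It therefore suffices to show that a fixed set $\mathcal N(z)$ contains more than $m/8$ junctions with probability $O(n^{-3})$. In the rest of this proof, $C$ does not depend on $\kappa$.

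*Cases (a) and (b).* By (6) and (8), $\tau=2\lambda\max W<1/4$ for large $n$. Each $z'\in\mathcal N(z)$ thus satisfies $|x-x'|<b/2$ or $|y-y'|<b/2$.

If only the first inequality holds, then $|x-x'|\le4\lambda bW(z')$, and $k(x')$ takes at most $2^d$ values. Summing over these rows $k$, this part of $\mathcal N(z)$ has volume at most
$$\sum_k\sum_l(8\lambda bW_{kl})^db^d\le C(\lambda b)^d.$$
The part where only the second inequality holds is treated by columns.

If both hold, then $|x-x'|\,|y-y'|\le\tau b^2$. This part has volume at most
$$4^db^{2d}\tau^d\big(1+d\log(1/\tau)\big)\le C(\lambda b)^d\,b^{3d/4}\log n\le C(\lambda b)^d.$$
Since $\lambda b=\kappa\rho$, we obtain $\mathrm{Leb}(\mathcal N(z))\le C\kappa^dm/n$. By (9), the whole trajectory has more than $m/8$ transitions $Z_i$, $i\ge1$, in $\mathcal N(z)$ with probability at most $2(C\kappa^d)^{m/16}$. This is $O(n^{-3})$ for small $\kappa$, because $m\ge\log n$.

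*Case (c).* Here $\mathcal N(z)$ is contained in the union of the two strips above and of $\{W\ge1/(8\kappa)\}$. By (8), its volume is at most $C\kappa^d$ for large $n$. By (9), it contains at most $C\kappa^dn$ transitions, except with probability exponentially small in $n$. Given such a path, the marks on these transitions are independent, with total mean at most $C\kappa^dm$. Their number exceeds $m/8$ with probability at most $(C\kappa^d)^{m/8}$. For the default cuts $T_j=j$, use (9) with $k=m$. Again all these probabilities are $O(n^{-3})$ for small $\kappa$. ■

#### 6.2.3 The data leave each entry uncertain

Write $\theta_{-\iota}$ for the entries other than $\theta_\iota$.

**Lemma 6.3** *If $c_0$ is small enough, there is an event $H$, determined by $(\theta,\omega)$, with $P(H)=1-o(1)$ and the following property. For every entry $\iota$ of a cell $(k,l)$, every real $\xi$ and every $\varepsilon\in(0,1/2]$,*
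$$P\big(H,\ |\theta_\iota-\xi|\le\varepsilon/W_{kl}\ \big|\ \omega,\theta_{-\iota}\big)\le C\varepsilon.$$

**Proof.** Let $\ell(\theta)=\sum_{i<n}\log p_\theta(Z_i)$. The rule does not depend on $\theta$. The conditional density $h$ of $\theta_\iota$ is therefore proportional to $w(t)e^{\ell(t)}$, where $\ell$ is viewed as a function of that entry alone.

Let $H_1$ be the event that each cube $\{x:|x-bk|\le3b\}$, $k\in\mathcal K$, is visited at most $C_2nb^d$ times before time $n$. Since $nb^d\ge\log n$, (9) gives $P(H_1)=1-o(1)$ for a large constant $C_2$. On $H_1$, for all values of $\theta$,
$$0\le-\partial_\iota^2\ell=\sum_{i<n}\mathrm{Var}_{p_\theta(X_i,\cdot)}\Psi_\iota(X_i,\cdot)\le v:=Cna^2b^{2d}.\tag{10}$$
As $b\le b_n$, we have $v\le Cc_0^2\le1$ for small $c_0$.

*Cases (a) and (c).* Take $H=H_1$. Starting from $t\in(-1,1)$, move a distance at most $(1-|t|)/2$ in a direction in which $\ell$ has nonnegative derivative at $t$. By (10), $\ell$ decreases by at most $1/8$, while $w$ stays above $4^{-8d}w(t)$. Since $h$ integrates to one, it follows that
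$$h(t)\le C/(1-|t|).$$
The event in the lemma forces $t=\theta_\iota$ to satisfy $|t-\xi|\le\varepsilon(1-|t|)$. If there is such a $t$, then $|\xi|<1$, and each such $t$ satisfies
$$\tfrac23(1-|\xi|)\le1-|t|\le2(1-|\xi|).$$
These $t$ lie in an interval of length $4\varepsilon(1-|\xi|)$, and the claim follows.

*Case (b).* Take $H=H_1\cap\{\max_\iota|\partial_\iota\ell(\theta)|\le1\}$. Given $\theta$, the score $\partial_\iota\ell$ is the final value of a centred martingale. Its increments are bounded by $Ca$, and its predictable variation is $-\partial_\iota^2\ell$.

Freedman's (1975) inequality states that a centred martingale with increments bounded by $B$ has final modulus at least $1$ and predictable variation at most $v$ with probability at most $2\exp(-1/(2v+2B))$. By (6), both $a$ and $v$ are $O(n^{-c})$. A union bound over the $O(n^2)$ entries gives $P(H)=1-o(1)$.

On $H_1$, if $|\ell'(t)|\le1$, then $\ell\ge\ell(t)-4$ throughout $[-1,1]$. Thus $h(t)\le e^4\sup w$ at every value $t$ for which $H$ holds, and the claim follows. ■

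#### 6.2.4 Exchanging blocks changes the likelihood

Let $N=\lfloor(m-1)/6\rfloor$. For $1\le g\le N$, the $g$-th *group* consists of the junctions $J_{6g-5},\dots,J_{6g}$ and of the five blocks between them. Call it *close* if $(J_{6g-5},J_{6g-2})$ is close. Let $F_1$ be the proportion of close groups, and put
$$A=H\cap\{F_1\le1/2\}.$$

Within a group, denote the junctions by $z_1,\dots,z_6$ and the blocks by $1,\dots,5$. We use the four orders
$$12345,\qquad 42315,\qquad 15342,\qquad 45312,$$
which form a subgroup of $\mathfrak S_5$. The last three change the transitions of the path only by swapping second coordinates within two pairs of junctions. These pairs are, respectively,
$$\{z_1,z_4\},\{z_2,z_5\};\qquad \{z_2,z_5\},\{z_3,z_6\};\qquad \{z_1,z_4\},\{z_3,z_6\}.$$
A swap within $\{z,z'\}$ changes $\sum_i\Psi(Z_i)$ by $-\Gamma(z,z')$, where
$$\Gamma(z,z')=a\,\big(u(x)-u(x')\big)\otimes\big(u(y)-u(y')\big).$$
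With $\Gamma_j=\Gamma(z_j,z_{j+3})$, the four orders therefore change this sum by
$$0,\qquad-(\Gamma_1+\Gamma_2),\qquad-(\Gamma_2+\Gamma_3),\qquad-(\Gamma_1+\Gamma_3).\tag{11}$$

Let $G\subset\mathfrak S_m$ be the product of these $N$ subgroups. Draw $\sigma$ uniformly from $G$, independently of everything else.

As reference measure for $(\theta,\omega)$, take the product of the prior, of $\nu(dx_0)\,dx_1\cdots dx_n$, and of counting measure on the cuts. It is invariant under $\mathfrak S_m$. The density of $P$ is $h_P=\pi(T\mid X_0,\dots,X_n)\,e^{\ell(\theta)}$. Define
$$\Xi=h_P(\theta,\sigma\omega)/h_P(\theta,\omega).$$
Then $E\Xi\le1$.

Elements of $G$ fix $X_0$ and $X_n$, so the normalizing factors of $p_\theta$ cancel in $\Xi$. Consequently
$$\log\Xi=\Big\langle\theta,\sum_{g=1}^NV_g\Big\rangle+\chi(\omega,\sigma),\tag{12}$$
where $\chi\in[-\infty,\infty)$ does not depend on $\theta$. Given $\omega$, the $V_g$ are independent, and each is drawn uniformly from the list (11) of its group. The rule enters (12) only through $\chi$.

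**Lemma 6.4** *For every $t>0$,*
$$P\big(A,\ |\log\Xi|\le t\big)^2\le C\big((t/\zeta)^{1/2}+m^{-1/2}\big).$$

**Proof.** Given $\omega$, let $\theta'$ be a second, independent draw from the posterior. Conditional Jensen's inequality, given $(\omega,\sigma)$, bounds the left side by the probability that the event holds for both $\theta$ and $\theta'$. Subtracting the two versions of (12) removes $\chi$. Hence
$$P\big(A,\ |\log\Xi|\le t\big)^2\le P\Big(A,\ \Big|\sum_g\xi_g\Big|\le2t\Big),\qquad \xi_g=\langle\theta-\theta',V_g\rangle.\tag{13}$$

Fix $\varepsilon\in(0,1/2]$. Call a group *weak* if $|\langle\theta-\theta',\Gamma_1\rangle|\le\varepsilon a\lambda$. By (7), the cell of $z_4$ contains an entry $\iota$, chosen from $\omega$ alone, such that
$$|(\Gamma_1)_\iota|\ge a\,\mathrm{sep}(z_1,z_4).$$
If the group is not close, this exceeds $a\lambda W(z_4)$. If it is also weak, then $\theta_\iota$ lies within $\varepsilon/W(z_4)$ of a number determined by $(\omega,\theta_{-\iota},\theta')$. Conditioning on $\theta'$ does not change the conditional law in Lemma 6.3. So the probability that $H$ holds and a given group is weak but not close is at most $C\varepsilon$.

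On $A$, at least $N/2$ groups are not close. By Markov's inequality, on $A$ and outside an event of probability $C\varepsilon$, at least $N/4$ groups are not weak.

Now condition on $(\theta,\theta',\omega)$. Since
$$2\Gamma_1=(\Gamma_1+\Gamma_2)+(\Gamma_1+\Gamma_3)-(\Gamma_2+\Gamma_3),$$
the variable $\xi_g$ of a group that is not weak takes the value $0$ and a value of modulus above $2\varepsilon a\lambda/3$, each with probability at least $1/4$.

Write $\mathcal Q(\xi;l)=\sup_xP(x\le\xi\le x+l)$. The Kolmogorov–Rogozin inequality (Rogozin (1961)) states that independent real variables satisfy
$$\mathcal Q\Big(\sum_g\xi_g;l\Big)\le C\Big(\sum_g\big(1-\mathcal Q(\xi_g;l)\big)\Big)^{-1/2}.$$
Take $l=\varepsilon a\lambda/2$, so that $\mathcal Q(\xi_g;l)\le3/4$ for every group that is not weak. Cover $[-2t,2t]$ by at most $1+4t/l$ intervals of length $l$. As $a\lambda\sqrt m=c_0\kappa\zeta$, the right side of (13) is at most
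$$C\Big(\varepsilon+m^{-1/2}+\frac t{\varepsilon\zeta}\Big).$$
Choose $\varepsilon=(t/\zeta)^{1/2}$. If this exceeds $1/2$, the lemma is trivial. ■

#### 6.2.5 Conclusion

For each $\theta$, choose an invariant law $R_\theta$ that nearly attains $\Delta^{\rm ex}(T,p_\theta)$. The law of $\omega$ is continuous in total variation on the compact parameter cube, so the choice can be made measurably, with finitely many values. Let $R$ be the law of $(\theta,\omega)$ when $\theta$ follows the prior and $\omega$ follows $R_\theta$. Up to an arbitrarily small error,
$$\Delta_*:=\mathrm{TV}(P,R)\le\sup_{p\in U}\Delta^{\rm ex}(T,p).$$
It thus suffices to bound $\Delta_*$ from below. Let $h_R$ be an invariant version of the density of the absolutely continuous part of $R$. Then $\int\min(h_P,h_R)=1-\Delta_*$.

**Restriction to $A$.** Fix $(\theta,\omega)$ and apply a uniform element of the full group $\mathfrak S_m$. A pair $(J_j,J_l)$ with $|j-l|\ge2$ involves four distinct blocks, so all these pairs have the same law. Hence $F_1-F_0$ has mean zero.

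A transposition of two blocks alters at most four junctions, and changes $F_1-F_0$ by at most $C/m$. The martingale that reveals the permutation one position at a time therefore has increments at most $C/m$. So the variance of $F_1-F_0$ is at most $C/m$. Invariance of $R$ and Chebyshev's inequality give
$$R(|F_1-F_0|>1/4)\le C/m.$$

Since $A^c\subset H^c\cup\{F_0>1/4\}\cup\{|F_1-F_0|>1/4\}$, Lemmas 6.2 and 6.3 yield
$$P(A)\ge\int_A\min(h_P,h_R)\ge1-\Delta_*-o(1).\tag{14}$$

**Part (i).** We may assume $\Delta_*\le1/4$, so that $P(A)\ge2/3$ for large $n$. Take $t=c_1\min(1,\zeta)$ with $c_1\le1$ small. Lemma 6.4 then gives $P(|\log\Xi|>t)\ge1/3$ for large $n$. On this event $|1-\Xi|\ge t/2$. Invariance of $R$ gives $\mathrm{TV}(P,\sigma P)\le2\Delta_*$ for each $\sigma$. Therefore
$$t/6\le E|1-\Xi|\le E_\sigma\int|h_P-h_P\circ\sigma|\le4\Delta_*,$$
and $\Delta_*\ge c\min(1,\zeta)$.

**Part (ii).** Put $\varphi=1_A\min(h_P,h_R)$ and $\overline\varphi=E_\sigma(\varphi\circ\sigma)$. Both $\varphi$ and $\varphi\circ\sigma$ are at most $h_R$, so their minimum is at least $\varphi\,(\varphi\circ\sigma)/h_R$, with $0/0=0$. By invariance and the Cauchy–Schwarz inequality,
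$$E\big[1_A\min(1,\Xi)\big]\ge E_\sigma\int\min(\varphi,\varphi\circ\sigma)\ge\int\frac{\varphi\,\overline\varphi}{h_R}=\int\frac{\overline\varphi^{\,2}}{h_R}\ge\Big(\int\varphi\Big)^2.$$
Since $E\Xi\le1$, the left side is at most $P(A,|\log\Xi|\le t)+2e^{-t}$. Here $\zeta\to\infty$, and with $t=\sqrt\zeta$ this bound tends to zero by Lemma 6.4. So $\int\varphi\to0$, and (14) gives $\Delta_*\to1$. ■

### 6.3 Proof of Corollary 4.2

Part (i) follows from (2) and Theorems 3.1 and 4.1. The upper bound is trivial when $m>n^\gamma$.

For part (ii), changing $p$ to $p'$ moves the law of $\omega$ by at most $n\|p-p'\|_\infty$ in total variation. So $p\mapsto\Delta^{\rm ex}(T^{(n)},p)$ is continuous, and each set
$$\bigcup_{n\ge k}\big\{p\in\mathcal P:\Delta^{\rm ex}(T^{(n)},p)>1-1/k\big\}$$
is open. It is dense by Theorem 4.1(ii). The set $\mathcal P$ is open in the complete space of Hölder functions $g$ with $\int g(x,y)\,dy=1$ for all $x$. By Baire's theorem, the intersection of these sets over $k$ is a dense $G_\delta$ subset of $\mathcal P$. ■

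## References

[1] Athreya, K.B., Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.*, **245**, 493-501.

[2] Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.*, **52**, 2767-2790.

[3] Berrett, T.B., Wang, Y., Barber, R.F., Samworth, R.J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B*, **82**, 175-197.

[4] Bertail, P., Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli*, **12**, 689-712.

[5] Carlstein, E., Do, K.-A., Hall, P., Hesterberg, T., Künsch, H.R. (1998). Matched-block bootstrap for dependent data. *Bernoulli*, **4**, 305-328.

[6] Chen, D., Hore, R., Barber, R.F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

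[7] Choi, K., Ciołek, G. (2025). Wild regenerative block bootstrap for Harris recurrent Markov chains. arXiv:2510.17648.

[8] Ciołek, G. (2016). Bootstrap uniform central limit theorems for Harris recurrent Markov chains. *Electron. J. Stat.*, **10**, 2157-2178.

[9] Crane, M.A., Iglehart, D.L. (1975). Simulating stable stochastic systems, IV: approximation techniques. *Management Sci.*, **21**, 1215-1224.

[10] Diaconis, P., Freedman, D. (1980). De Finetti's theorem for Markov chains. *Ann. Probab.*, **8**, 115-130.

[11] Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*, **3**, 100-118.

[12] Gunther, F.L., Wolff, R.W. (1980). The almost regenerative method for stochastic system simulations. *Oper. Res.*, **28**, 375-386.

[13] Harari-Kermadec, H. (2011). Regenerative block empirical likelihood for Markov chains. *J. Nonparametr. Stat.*, **23**, 781-802.

[14] Kandel, D., Matias, Y., Unger, R., Winkler, P. (1996). Shuffling biological sequences. *Discrete Appl. Math.*, **71**, 171-185.

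[15] Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.*, **50**, 3388-3414.

[16] Mykland, P., Tierney, L., Yu, B. (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.*, **90**, 233-241.

[17] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309-318.

[18] Rogozin, B.A. (1961). An estimate for concentration functions. *Theory Probab. Appl.*, **6**, 94-97.
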